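# A Short Convergence Proof for Frank-Wolfe with Gradient Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient rescaling makes the learning rate of the Stochastic Frank-Wolfe (SFW) algorithm proportional to the norm of the batch gradient. Zimmer, Spiegel and Pokutta (2022) proved that, for smooth non-convex objectives, the expected product of the Frank-Wolfe gap and the gradient norm is then $\mathcal O(T^{-1/2})$. We give a short, self-contained proof of their theorem with the same assumptions and constants. A deterministic inequality absorbs the noise in both the direction and the learning rate into one quadratic term, whose mean is exactly the second moment of a sample gradient. No other probabilistic estimate is needed. The argument also extends, with the same bound, to a second-moment assumption and to the normalized and clipped learning rate used in practice.

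## 1 Introduction

Training Neural Networks under norm constraints is a way to give their weights structure, such as sparsity or low rank. The *Stochastic Frank-Wolfe* (SFW) algorithm handles such constraints without projections, but the length of its updates scales with the feasible region. Pokutta et al. (2020) therefore introduced *gradient rescaling*, which ties the learning rate to the norm of the batch gradient. Zimmer et al. (2022) found this mechanism important for robustness to compression, and their main theorem is a convergence guarantee for it.

The obstacle in the analysis is that one batch determines both the direction and the learning rate. The existing proof treats these two effects by separate probabilistic arguments. The direction is controlled by an imported lemma on the expected gradient error. The learning rate is then separated from the Frank-Wolfe gap by the law of total expectation and bounded from below by Jensen's inequality. We show that both effects can be bounded together, before any expectation is taken, at no cost in the constants.

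**Contributions.**

1. We prove the theorem of Zimmer et al. (2022) at full strength from one deterministic inequality and the formula for the variance of a sample mean. The proof uses no auxiliary lemma, no form of Jensen's inequality, and no estimate of the expected learning rate.
2. As a by-product, we obtain the same bound for the original rule of Pokutta et al. (2020), including its normalization and clipping, when the sample gradients are bounded only in second moment.

**Related Work.** The algorithm goes back to Frank and Wolfe (1956). For non-convex objectives, Lacoste-Julien (2016) analyzed the deterministic version and Reddi et al. (2016) the stochastic one; see Braun et al. (2022) for a survey. The closest work is Zimmer et al. (2022, Theorem A.4), whose proof is the only earlier one of this theorem that we know. Like them, we use the scheme of Reddi et al. (2016): apply smoothness, use the optimality of the oracle, and telescope. In particular, inequality (5) below is standard. Our contribution is the joint treatment of the two errors.

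Deterministic bounds for Frank-Wolfe with inexact gradients appear in Freund and Grigas (2016) and Hu (2026). Other learning rates that depend on the gradient estimator are studied by Pethick et al. (2025), Yuan (2026) and Nandhan et al. (2026). Turning a gradient error into its square by $2xy\le x^2+y^2$ is a common device, used for example by Yuan (2026).

**Outline.** Section 2 fixes notation. Section 3 explains the idea and compares it with the existing proof, and Section 4 discusses its scope. Appendix A.1 contains the precise theorem and its entire proof. Appendix A.2 proves the extension, which the main proof does not use.

## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathcal C\subseteq\mathbb R^n$ is a compact convex set of diameter $D>0$. We minimize
$$L(\theta)=\mathbb E_\omega\,\ell(\theta,\omega)$$
over $\mathcal C$, where $\omega$ is uniform on a finite dataset $\Omega$ and $\ell$ is differentiable in $\theta$. Stationarity is measured by the *Frank-Wolfe gap*
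$$\mathcal G(\theta)=\max_{w\in\mathcal C}\,\langle\nabla L(\theta),\theta-w\rangle .$$

**Stochastic Frank-Wolfe.** Given $\theta_0\in\mathcal C$ and a batch size $b$, the algorithm performs the following steps for $t=0,\dots,T-1$.

1. Draw fresh independent uniform samples $\omega_1,\dots,\omega_b\in\Omega$ and set $\nabla_t=\frac1b\sum_{j=1}^b\nabla\ell(\theta_t,\omega_j)$.
2. Obtain $v_t\in\arg\min_{v\in\mathcal C}\langle\nabla_t,v\rangle$ from the *linear minimization oracle* (LMO).
3. Set $\theta_{t+1}=\theta_t+\eta_t(v_t-\theta_t)$ for a learning rate $\eta_t\in[0,1]$.

It returns $\theta_a$, where $a$ is uniform on $\{0,\dots,T-1\}$ and independent of the samples. We abbreviate the exact gradient, the gradient error, and the rate of descent towards $v_t$ by
$$g_t=\nabla L(\theta_t),\qquad e_t=\nabla_t-g_t,\qquad p_t=\langle g_t,\theta_t-v_t\rangle .$$

## 3 Methodology: One Estimate for Both Errors

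### 3.1 Keeping the exact gradient in the error term

With $\eta_t=\eta\|\nabla_t\|$, a step decreases the linearized loss by $\eta\|\nabla_t\|p_t$. With the exact gradient, the decrease would be $\eta\|g_t\|\mathcal G(\theta_t)$. The wrong direction costs at most $\eta D\|g_t\|\|e_t\|$, and so does the wrong learning rate. This holds for every batch.

Suppose that the sample gradients have norm at most $G$. The usual separate bounds $\|g_t\|\le G$ and $\mathbb E\|e_t\|\le G/\sqrt b$ would now give twice the noise term of the theorem. However, the mean and the variance of a sample gradient share the single budget $G^2$. We therefore keep the two factors together:
$$2\|g_t\|\|e_t\|\le\frac{\|g_t\|^2+b\|e_t\|^2}{\sqrt b}.$$
The mean of the numerator is exactly the second moment of one sample gradient, so the factor two disappears. Telescoping gives the result.

**Theorem 3.1** (Zimmer et al., 2022; informal). *For a smooth objective with bounded sample gradients, SFW with $b=T$, $\eta_t=\eta\|\nabla_t\|$ and a suitable $\eta$ satisfies $\mathbb E[\mathcal G(\theta_a)\|\nabla L(\theta_a)\|]=\mathcal O(T^{-1/2})$.*

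Appendix A.1 gives the constants and the proof.

### 3.2 Comparison with the existing proof

Both proofs use smoothness, the optimality of $v_t$ and a telescoping sum. They differ in how they handle randomness.

| Task | Zimmer et al. (2022) | This paper |
|---|---|---|
| Bound the gradient error | Cited lemma on $\mathbb E\Vert e_t\Vert$, which rests on the variance formula and Jensen's inequality | Variance formula and $2xy\le x^2+y^2$ |
| Separate $\eta_t$ from the gap | Law of total expectation over the trajectory | Not needed |
| Pass from $\Vert\nabla_t\Vert$ to $\Vert g_t\Vert$ | Unbiasedness, Jensen's inequality again, and $\mathcal G\ge0$ | Triangle inequality |

The Jensen step in the last row requires the learning rate to be a convex function of $\nabla_t$, which fails once it is clipped at one. The triangle inequality has no such requirement. This lets us treat the rule of Pokutta et al. (2020),
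$$\eta_t=\min\Big\{1,\ \frac{\alpha\|\nabla_t\|}{\|v_t-\theta_t\|}\Big\},\tag{1}$$
where we set $\eta_t=1$ if $v_t=\theta_t$.

**Theorem 3.2** (informal). *The same bound holds for rule (1) with $\alpha=\eta D$, even if the sample gradients are bounded only in second moment.*

This is proved in Appendix A.2.

## 4 Discussion and Outlook

The convergence theorem for gradient rescaling is the average of an inequality, (7) below, that holds along every run. That inequality uses nothing about the estimator except $\|\nabla_t\|\le G$, so it also holds for biased estimators such as momentum averages. Deriving a rate for them requires a suitable replacement for the variance formula. We do not pursue this here, nor the layer-wise constraints used in the experiments of Zimmer et al. (2022).

## A Appendix

### A.1 The convergence theorem

#### A.1.1 Setting

Let $M,G>0$. We make the two assumptions of Zimmer et al. (2022): for all $x,y\in\mathcal C$ and $\omega\in\Omega$,
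$$\|\nabla L(x)-\nabla L(y)\|\le M\|x-y\|\qquad\text{and}\qquad\|\nabla\ell(x,\omega)\|\le G .$$
The second gives $\|\nabla_t\|\le G$. Integrating the first along the segment from $x$ to $y$ gives the usual smoothness inequality
$$\langle\nabla L(x),x-y\rangle\le L(x)-L(y)+\tfrac M2\|x-y\|^2.\tag{2}$$
Put $h=L(\theta_0)-\min_{\mathcal C}L$, and fix $\beta>0$ with $\beta\ge 2h/(MD^2)$.

#### A.1.2 Convergence Proof

**Theorem A.1** (Zimmer et al., 2022). *Run SFW with $b=T$ and $\eta_t=\eta\|\nabla_t\|$, where $\eta=\big(h/(TMD^2G^2\beta)\big)^{1/2}$. Then*
$$\mathbb E\big[\mathcal G(\theta_a)\,\|\nabla L(\theta_a)\|\big]\le\frac D{\sqrt T}\Big(\sqrt{hMG^2\beta}+G^2+\frac{MGD}{2\sqrt2}\Big).\tag{3}$$

*Proof.* The condition on $\beta$ gives $\eta G\le1/\sqrt{2T}$, so $\eta_t\in[0,1]$ and the iterates stay in $\mathcal C$. If $h=0$, they all equal the minimizer $\theta_0$, whose gap is zero. Hence assume $h>0$, so that $\eta>0$.

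Given $\theta_t$, the error $e_t$ is the average of $b$ independent copies of the centered vector $\nabla\ell(\theta_t,\omega)-g_t$. The cross terms in $\|e_t\|^2$ have mean zero, so
$$\|g_t\|^2+b\,\mathbb E\big[\|e_t\|^2\mid\theta_t\big]=\|g_t\|^2+\mathbb E_\omega\|\nabla\ell(\theta_t,\omega)-g_t\|^2=\mathbb E_\omega\|\nabla\ell(\theta_t,\omega)\|^2\le G^2.\tag{4}$$

Now fix any batch. For $w\in\mathcal C$ the LMO gives $\langle g_t+e_t,v_t-w\rangle\le0$, and thus $\langle g_t,v_t-w\rangle\le D\|e_t\|$. Adding $p_t$ and maximizing over $w$ yields
$$\mathcal G(\theta_t)\le p_t+D\|e_t\|.\tag{5}$$
Multiply by $\|g_t\|$. Since $\big|\|g_t\|-\|\nabla_t\|\big|\le\|e_t\|$ and $|p_t|\le D\|g_t\|$, we get
$$\|g_t\|\,\mathcal G(\theta_t)\le\|\nabla_t\|\,p_t+2D\|g_t\|\|e_t\|.\tag{6}$$
The first term on the right equals $\langle g_t,\theta_t-\theta_{t+1}\rangle/\eta$, and $\|\theta_t-\theta_{t+1}\|\le\eta GD$. Apply (2) to this term and $2xy\le x^2+y^2$ to the second:
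$$\|g_t\|\,\mathcal G(\theta_t)\le\frac{L(\theta_t)-L(\theta_{t+1})}{\eta}+\frac{\eta MG^2D^2}{2}+\frac D{\sqrt b}\big(\|g_t\|^2+b\|e_t\|^2\big).\tag{7}$$
Average over $t$ and take expectations. The losses telescope and (4) bounds the last term, so
$$\mathbb E\big[\mathcal G(\theta_a)\,\|\nabla L(\theta_a)\|\big]\le\frac h{\eta T}+\frac{DG^2}{\sqrt b}+\frac{\eta MG^2D^2}{2}.\tag{8}$$
Inserting the value of $\eta$ in the first term, $b=T$ in the second and $\eta G\le1/\sqrt{2T}$ in the third gives (3). ∎

### A.2 Normalized and clipped learning rates

We keep the smoothness assumption and weaken the bound on the sample gradients.

**Theorem A.2.** *Suppose that $\mathbb E_\omega\|\nabla\ell(\theta,\omega)\|^2\le G^2$ for all $\theta\in\mathcal C$. Let $b\ge1$ and $0<\eta\le1/G$, and let the learning rates satisfy*
$$\min\{1,\eta\|\nabla_t\|\}\le\eta_t\le1\qquad\text{and}\qquad\eta_t\|v_t-\theta_t\|\le\eta D\|\nabla_t\|.\tag{9}$$
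*Then (8) holds. In particular, (3) holds for the values of $b$ and $\eta$ in Theorem A.1.*

Since $\|v_t-\theta_t\|\le D$, both $\eta_t=\min\{1,\eta\|\nabla_t\|\}$ and rule (1) with $\alpha=\eta D$ satisfy (9).

*Proof.* Equation (4) still holds. It implies $\|g_t\|\le G$ and $\mathbb E\|\nabla_t\|^2=\mathbb E[\|g_t\|^2+\|e_t\|^2]\le G^2$. We claim that
$$(\eta\|g_t\|-\eta_t)\,p_t\le\eta D\|g_t\|\|e_t\|.\tag{10}$$

Suppose first that $p_t\ge0$. Both $1$ and $\eta\|\nabla_t\|$ are at least $\eta\|g_t\|-\eta\|e_t\|$, and hence so is $\eta_t$. Together with $p_t\le D\|g_t\|$, this gives (10).

Suppose next that $p_t<0$, and put $s=\theta_{t+1}-\theta_t$. The left side of (10) is at most $-\eta_tp_t=\langle g_t,s\rangle$. If $\nabla_t=0$, then $s=0$ by (9) and the claim follows. Otherwise let $\lambda=\|g_t\|^2/\|\nabla_t\|^2$. The LMO gives $\langle\nabla_t,s\rangle\le0$, so by (9),
$$\langle g_t,s\rangle\le\langle g_t-\lambda\nabla_t,s\rangle\le\eta D\,\|\nabla_t\|\,\|g_t-\lambda\nabla_t\|=\eta D\,\|g_t\|\,\|e_t\|.$$
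The equality is the classical distance identity for inversion in a sphere: both $\|\nabla_t\|^2\|g_t-\lambda\nabla_t\|^2$ and $\|g_t\|^2\|e_t\|^2$ expand to $\|g_t\|^2\big(\|\nabla_t\|^2-2\langle g_t,\nabla_t\rangle+\|g_t\|^2\big)$. This proves (10).

Combining (5) and (10) gives the analogue of (6),
$$\|g_t\|\,\mathcal G(\theta_t)\le\frac{\langle g_t,\theta_t-\theta_{t+1}\rangle}{\eta}+2D\|g_t\|\|e_t\|.$$
By (2) and (9), inequality (7) follows with $\|\nabla_t\|^2$ in place of $G^2$. Averaging over $t$ and taking expectations, using (4) and $\mathbb E\|\nabla_t\|^2\le G^2$, yields (8). ∎
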